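# The Price of Distortion in Group Learning with Multiple Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ users repeatedly selects $K$ out of $N$ options with unknown, user-specific mean rewards. The users belong to $G$ hidden groups. Members of a group have the same $K$ best options but may value the options differently, a difference known as distortion. We ask how much regret distortion causes, compared with groups whose members have identical means.

We show that the worst-case price is a factor of $\sqrt K$, up to logarithms. With distortion, the minimax regret per user over $T$ steps is $\tilde\Theta(\min\{KT,\sqrt{GK(K+N/M)T}\})$ whenever $M\le N^2/(64G^5K^4)$. Without distortion, a population nearly linear in $N$ (for fixed $G$ and $T$) achieves $O(\sqrt{GKT})$. The lower bound holds even if all rewards are broadcast. The matching algorithm sees only how many users selected each option, and it does not know $G$.

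## I. Introduction

This paper concerns the group learning model of Liu and Liu [1]. At every time step, each of $M$ users picks $K$ of $N$ options and collects random rewards. The users fall into $G$ groups, and the members of a group share their $K$ best options, called the group's *preferred set*. Their mean rewards need not agree. Following [1], we call this disagreement *distortion*.

Our question is what distortion costs. Imagine a city in which every diner's ten favorite restaurants form one of two lists. A diner who is handed both lists can compare them as wholes, letting the noise of ten meals average out. If diners in a group have identical tastes, a large city can work out the lists for itself. Now suppose each diner also has private likings, almost as strong as her liking for her list. A listed restaurant may then look exactly like an unlisted one, and only *pairs* of listed restaurants give the list away. Until enough pairs have been tried, everyone has to judge restaurants one at a time.

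We make this precise by comparing two scenarios.

1. Without distortion, the regret per user is at least of order $\sqrt{GK(1+N/M)T}$, and this order is attained when $M/N$ is large enough.
2. With distortion, the order becomes $\sqrt{GK(K+N/M)T}$, and remains so until $M$ is quadratic in $N$.

Both rates are capped at $KT$. For $K=1$ they coincide, so the effect is specific to multiple choices.

The closest earlier work is on bandits with hidden clusters, with one choice per step and randomly arriving users. Pal et al. [2] identified a reference rate: the regret when the clusters' rewards are known, plus the regret when the memberships are known. For identical means within clusters, Lee et al. [3] proved a lower bound of this order. Lu and Zhang [4] attained it, given $G$, with regret $\tilde O(\sqrt{G(1+N/M)T})$ per user in our notation. Our results show that the multiple-choice analogue of the reference rate fails by a factor $\sqrt K$ under distortion. For $K=1$, our algorithm attains the rate of [4] in the synchronous model, without identical means, shared rewards or knowledge of $G$.

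Azizi et al. [5] compete with the best small set of options on tasks that arrive in sequence, and we use a multiple-choice version of their benchmark. Users who share only a preference order are studied in [6], where the possible orders are known, and in [7], under a separation condition. Both consider one choice per step.

Section II sets up the model. Sections III and IV treat the two scenarios, Section V compares them, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem formulation and system model

The users are $\mathcal U=\{1,\dots,M\}$, the options are $\Omega=\{1,\dots,N\}$, and the horizon $T$ is known. At step $t$, user $i$ selects a set $a^i(t)$ of at most $K$ options and observes a reward $X^i_j(t)\in[0,1]$ for each of them. Rewards are independent across users, options and time, and identically distributed in time, with means $\mu^i_j$. Write $\mu^i(B)=\sum_{j\in B}\mu^i_j$.

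For $A\subseteq\Omega$ with $|A|\ge K$, define
$$R_A(T)=\frac1M\sum_{i\in\mathcal U}\Big(T\max_{B\subseteq A,\,|B|=K}\mu^i(B)-\mathbb E\sum_{t=1}^T\mu^i(a^i(t))\Big).$$
Then $R(T)=R_\Omega(T)$ is the weak regret of [1], averaged over users.

Under *full information*, all choices and rewards are public. Under *partial information*, a user sees her own rewards and the number of users who selected each option at each step. All users follow the prescribed algorithm.

We assume $2\le G\le\min\{M,N/K\}$ and consider two classes of instances.

- $\mathcal I$ (identical valuations): there are at most $G$ distinct vectors $\mu^i$.
- $\mathcal D$ (distorted valuations): there are $G$ sets of size $K$ such that, for every user, one of them is optimal.

Clearly $\mathcal I\subseteq\mathcal D$. Let $R^*_{\mathcal I}$ and $R^*_{\mathcal D}$ be the minimax values of $R(T)$ over these classes under full information. We allow ties among means. Our lower bounds persist if ties are forbidden, because they use Bernoulli rewards, for which the regret of a fixed policy is continuous in the means.

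Throughout, $c$ and $C$ denote positive absolute constants, $L=\lceil4\log_2(2MNT)\rceil$, and a tilde hides powers of $L$.

We use one known upper bound. On $G$ arms with $\sigma$-subgaussian rewards and gaps $\Delta_l$, the MOSS algorithm of Audibert and Bubeck has regret at most $39\sigma\sqrt{GT}+\sum_l\Delta_l$ [8, Theorem 9.1]. The total reward of $K$ options is $\sqrt K/2$-subgaussian. A user who is given $G$ sets of size $K$ can therefore compete with the best of them at regret
$$20\sqrt{GKT}+GK.\tag{1}$$
In particular, (1) is achievable under any distortion if the preferred sets are known, as the classification rule of [1] assumes.

**Remark II.1.** A logarithmic regret bound with a coefficient proportional to $1/M$ is stated in [1] for diverse preferences, which would make distortion free. No such bound holds on all instances when $M$ is large. Take $K=1$ and $N=G=2$, and fix the reward laws of all users but one. The remaining user's means are unconstrained, and she could simulate the others. She is thus subject to the Lai–Robbins lower bound [9], whose coefficient does not depend on $M$. This is why we study worst-case average regret.

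## III. Group learning without distortion

### A. A lower bound

Even with identical valuations, each user must find her group and each group must find its set.

**Theorem III.1.** $R^*_{\mathcal I}\ge c\min\{KT,\sqrt{GK(1+N/M)T}\}$.

*Proof.* See Appendix A. The argument is a multiple-choice version of standard ones [3], [8].

### B. Identical valuations, full information (I_FULL)

A large population can recover the preferred sets in $O(G)$ steps. As in the mixture learning method of Rabani, Schulman and Swamy [10], second moments reduce the dimension and higher moments locate the groups. Put
$$\eta=\frac1{GT},\qquad\Gamma=\eta^{-G},\qquad\zeta=\Big(\frac{\eta}{4G\Gamma}\Big)^{2G}.$$

A *poll* on a list of $Q$ monomials in the means works as follows. Each user picks one monomial uniformly at random, selects its options in consecutive steps, and multiplies the rewards. For each monomial, $Q/M$ times the sum of the resulting products is an unbiased estimate of its average over users. Averages of polynomials are estimated by linearity.

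The algorithm I_FULL starts with an empty set $J$ of *anchors*.

1. Poll $(\mu^i_j)^2$ and $\mu^i_j\mu^i_a$ for all $j\in\Omega$ and $a\in J$. Call $j$ *explained* if, for some $w_j\in[-\Gamma,\Gamma]^J$, the estimated average of $(\mu^i_j-w_j\cdot\mu^i_J)^2$ is at most $2\eta^2$. If some option is unexplained, add one such option to $J$ and repeat. If $|J|$ would exceed $G$, play arbitrarily from then on.
2. Poll all monomials of degree at most $2G$ in $\mu^i_J$. Choose $\nu_1,\dots,\nu_G\in[0,1]^J$ to minimize the estimated average of $\prod_l\|\mu^i_J-\nu_l\|_2^2$.
3. For each $l$, form the set of the $K$ options with the largest $w_j\cdot\nu_l$. Every user runs MOSS on these $G$ sets.

**Theorem III.2.** If $M\ge(GT)^{CG^2}N\log N$, then on every instance in $\mathcal I$ the algorithm I_FULL satisfies
$$R(T)\le20\sqrt{GKT}+10GK.$$

*Proof.* See Appendix B.

We have not optimized the factor $(GT)^{CG^2}$. What matters below is that the required population is nearly linear in $N$.

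## IV. Group learning with distortion

### A. Distorted valuations, full information

Under distortion, no algorithm can do the same.

**Theorem IV.1.** Let $N\ge16GK^2$ and
$$\lambda=\min\Big\{G,\ T,\ \frac{N}{8K^2\sqrt{G^3M}}\Big\}.$$
Then $R^*_{\mathcal D}\ge K\sqrt{\lambda T}/32$. In particular, if $M\le N^2/(64G^5K^4)$, then for every $T$,
$$R^*_{\mathcal D}\ge\tfrac1{32}\min\{KT,\ K\sqrt{GT}\}.$$

*Proof.* See Appendix C.

In the hard instance the preferred sets are disjoint and randomly placed. A user likes her own set and no option of the other sets. She likes each remaining option independently with probability $1/G$. Every option is thus liked with probability $1/G$, and the sets can be detected only through correlations. A similar quadratic barrier arises when probing for a planted clique [11]. Here we must also control users who spread a few noisy samples over very many options, so that the condition on $M$ does not depend on $T$.

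The distortion needed is slight. All ratios $\mu^i_j/\mu^k_j$ in the instance are $1+O(\sqrt{G/T})$.

### B. Distorted valuations, partial information (F_PART)

Our matching algorithm never classifies users. They try options that others have found useful, as well as uniformly random options. This mixture goes back to the noiseless recommendation algorithm of Awerbuch et al. [12]. Poor trials are stopped early against a baseline, as in [4]. The additional idea is to let the number of finds set the amount of exploration. Each find is a lasting improvement that pays for the trials it triggers, and this removes the need to know $G$.

User $i$ keeps a *score* $\ell^i_j$ for every option, initially $0$. Her *base* consists of her $K$ highest-scored options. Ties are always broken by index. She selects her base unless instructed otherwise.

**Schedule.** Epoch $e\ge0$ lasts $t_e=5L^44^e$ steps. Let $E$ be the largest integer with $t_E\le T$. The users run epochs $0,\dots,E-1$ (none if $T<t_1$) and then keep their bases.

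Epoch $e$ contains one *campaign* for each accuracy $\epsilon\in\{1,\frac12,\dots,2^{-e}\}$. A campaign has $L^2$ *generations*. A generation has $\omega=4^e\epsilon^2$ *blocks* of $n=4L/\epsilon^2$ steps each, followed by a *report* of $1/\epsilon$ steps. Since $e+1\le L$, the campaigns fit into the epoch.

**Rates.** At the start of a generation, let $f_j$ be the number of finds of option $j$ reported so far in the campaign. Define
$$f_0=\sqrt{\frac{LMN}{\omega}},\quad y=f_0+\sum_{j\in\Omega}f_j,\quad x_j=f_j+\frac yN,\quad q_j=\frac{x_j}{8M},\quad h=\Big\lceil\sum_jq_j\Big\rceil.$$

**Blocks.** If $h>K$, there are no trials. Otherwise each user $i$ acts as follows.

1. She makes $h$ independent draws. Each equals $j$ with probability $q_j/h$ and is void with the remaining probability. The distinct options drawn are her *candidates*.
2. Let $\theta$ be her $(K-h+1)$-th largest score. The *bar* of candidate $j$ is $b_j=\max\{\ell^i_j,\theta\}$. Each candidate outside her base displaces a different non-candidate among the $h$ lowest members of the base.
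3. Let $r_j(s)$ be the average reward of $j$ over the first $s$ steps of the block. She drops candidate $j$ as soon as $r_j(s)+\sqrt{L/s}<b_j$, and reverts to the base in that position.
4. At the end of the block, a surviving candidate with $r_j(n)-\epsilon/2\ge b_j+\epsilon$ is a *find*. Its score becomes $r_j(n)-\epsilon/2$.

**Reports.** Each user selects each option once for every time she found it in the generation, and selects nothing else. Lemma D.1 shows that this is feasible. The public counts then determine every $f_j$.

**Theorem IV.2.** On every instance, and simultaneously for every $A\subseteq\Omega$ with $|A|\ge K$, the algorithm F_PART satisfies
$$R_A(T)\le CL^{7/2}\sqrt{|A|\,(K+N/M)\,T}.$$
In particular, $R(T)\le CL^{7/2}\sqrt{GK(K+N/M)T}$ on $\mathcal D$.

*Proof.* See Appendix D for the first claim. For the second, let $A$ be the union of the preferred sets.

The first claim assumes no group structure. The population competes with every menu $A$ from which each user picks her own best $K$ options. For comparison, users who learn alone have worst-case regret of order $\sqrt{KNT}$.

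## V. The price of distortion

**Theorem V.1.**

(i) If $M\le\max\{N/K,\ N^2/(64G^5K^4)\}$, then
$$R^*_{\mathcal D}=\tilde\Theta\Big(\min\big\{KT,\sqrt{GK(K+N/M)T}\big\}\Big),$$
and the same holds under partial information.

(ii) For all parameter values, $R^*_{\mathcal D}\le CL^{7/2}\sqrt K\,R^*_{\mathcal I}$.

(iii) If $T\ge GK$ and $(GT)^{CG^2}N\log N\le M\le N^2/(64G^5K^4)$, then
$$R^*_{\mathcal D}\ge\frac{\sqrt K}{960}\,R^*_{\mathcal I}.$$

*Proof.* The upper bound in (i) follows from Theorem IV.2 and $R(T)\le KT$. The lower bound follows from Theorem III.1 if $M\le N/K$, and from Theorems III.1 and IV.1 otherwise. Part (ii) follows from Theorems III.1 and IV.2, since $K+N/M\le K(1+N/M)$. In (iii), Theorem III.2 gives $R^*_{\mathcal I}\le30\sqrt{GKT}$, and Theorem IV.1 gives $R^*_{\mathcal D}\ge K\sqrt{GT}/32$. ∎

For any fixed $K$, $G$, $T\ge GK$ and $1<\alpha<2$, part (iii) applies to $M=\lceil N^\alpha\rceil$ once $N$ is large.

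Part (i) holds for every horizon and exhibits a plateau. As $M$ grows from $N/K$ to $N^2/(64G^5K^4)$, the additional users improve the minimax regret by at most logarithmic factors. For $T\ge GK$, announcing the preferred sets would improve it by a factor of order $\sqrt K$ throughout this range, by (1).

## VI. Conclusion

When users make $K$ choices at a time, distortion costs a factor $\sqrt K$ in the worst case and never more, up to logarithms. In the range of Theorem V.1(i), anonymous choices are as useful as fully shared rewards, again up to logarithms.

Three questions remain open. We have not determined $R^*_{\mathcal D}$ beyond the plateau. Our separation from $\mathcal I$ requires $N$ to be large relative to $T$, and a sharper form of Theorem III.2 might remove this requirement. Finally, our lower bound does not cover groups that share their entire ranking of the options.

## Appendix A. Proof of Theorem III.1

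The following conventions also apply in Appendix C. Rewards are Bernoulli, with mean $\frac12+\epsilon$ for options that the user *likes* and $\frac12$ otherwise, where $\epsilon\le\frac14$. We have
$$d:=\mathrm{kl}(\tfrac12,\tfrac12+\epsilon)=-\tfrac12\log(1-4\epsilon^2)\le\tfrac83\epsilon^2.$$
The instance is drawn from a prior, so we may take the policy to be deterministic. We may also assume it always selects exactly $K$ options, since extra selections can be added and their feedback ignored. Every user likes at least $K$ options, so her regret is $\epsilon$ times her expected number of unliked selections.

*Finding one's group.* Fix $G$ disjoint sets of size $K$. Each user independently likes one of them, chosen uniformly. Let $\epsilon=\frac14\min\{1,\sqrt{G/(KT)}\}$.

Fix a user and the groups of the others, and let $n_l\le KT$ count her selections from set $l$. Write $\mathbb E_l$ when she likes set $l$, and $\mathbb E_0$ when she likes nothing. The chain rule for relative entropy and Pinsker's inequality give
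$$\mathbb E_ln_l\le\mathbb E_0n_l+KT\sqrt{d\,\mathbb E_0n_l/2}.$$
The average over $l$ is at most $KT(1/G+1/\sqrt{12})\le\frac45KT$. Hence $R^*_{\mathcal I}\ge\frac1{20}\min\{KT,\sqrt{GKT}\}$.

*Finding the sets.* Split the users into $G$ groups of size at most $2M/G$. Fix $K$ disjoint cells of $b=\lfloor N/K\rfloor\ge2$ options each. Independently for each group, draw one option $a_k$ uniformly from each cell $k$, and let the group like these options.

Consider a group of size $m$, and fix the parameters of the others. Put $\tau=mT$ and, for this group, $\epsilon=\frac14\min\{1,\sqrt{(b-1)/\tau}\}$. Let $n_j\le\tau$ count the group's selections of $j$. Let $\phi$ be the expected fraction of its selections that are unliked.

Choose $k$ uniformly, and then $a'\ne a_k$ uniformly in cell $k$. Let $P$ be the law of the history under the original instance. Let $P'$ be the law with $a'$ liked instead of $a_k$, and $P''$ the law with both liked. Then
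$$\mathbb E_Pn_{a_k}\le\mathbb E_{P'}n_{a_k}+\tau\big(\mathrm{TV}(P,P'')+\mathrm{TV}(P',P'')\big),$$
while $\mathrm{KL}(P\|P'')=d\,\mathbb E_Pn_{a'}$ and $\mathrm{KL}(P'\|P'')=d\,\mathbb E_{P'}n_{a_k}$.

Average over the prior, $k$ and $a'$. The left side becomes $(1-\phi)\tau$. By symmetry, $\mathbb E_Pn_{a'}$ and $\mathbb E_{P'}n_{a_k}$ have the same average, which is at most $\phi\tau/(b-1)$. By Pinsker's and Jensen's inequalities, $1-\phi\le\phi+2\sqrt{\phi/12}$, so $\phi\ge\frac13$.

Since $b-1\ge N/(3K)$, every group has average regret at least $\epsilon KT/3\ge c\min\{KT,\sqrt{GKNT/M}\}$. The larger of the two bounds gives the theorem. ∎

## Appendix B. Proof of Theorem III.2

There are at most $G+2$ polls, and they take at most $4G+2\le5G$ steps. Each has $Q\le(G+1)^{2G}N$. An estimate is $Q/M$ times a sum of independent $[0,1]$ variables whose total mean is at most $M/Q$. By Bernstein's inequality, its error exceeds $\zeta$ with probability at most $2\exp(-M\zeta^2/(3Q))$.

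Under the assumption on $M$, all errors are therefore at most $\zeta$ with probability at least $1-1/T$. We work on this event.

*Anchors.* Regard $\mu_j=(\mu^i_j)_i$ as a vector in $L^2$ of the uniform law on users. These vectors have norm at most $1$ and span a space of dimension at most $G$. Every squared residual in step 1 is estimated to within $(1+G\Gamma)^2\zeta\le\eta^2$.

We claim that each anchor is at distance more than $\eta$ from the span of the earlier anchors. Suppose this holds for the current $J$. Then $|J|\le G$, and the anchors span a parallelepiped of volume at least $\eta^G$. By Cramer's rule, the projection of any $\mu_j$ onto their span has coefficients in $[-\Gamma,\Gamma]$. An unexplained option thus has squared distance more than $2\eta^2-\eta^2$ from the span, which proves the claim.

Step 1 therefore ends with at most $G$ anchors, and all residuals have norm at most $2\eta$. On a group containing a fraction $p$ of the users, each residual is constant, so its absolute value is at most $2\eta/\sqrt p$. Summing over groups,
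$$\frac1M\sum_i\max_j|\mu^i_j-w_j\cdot\mu^i_J|\le2\eta\sqrt G.\tag{2}$$

*Groups.* The coefficients of the polynomial in step 2 have absolute sum at most $(4G)^G$. Its true average vanishes when the $\nu_l$ are the actual group vectors. At the chosen points, its true average is therefore at most $2(4G)^G\zeta\le(\eta/\Gamma)^{2G}$. By Jensen's inequality, the average of $\min_l\|\mu^i_J-\nu_l\|_2$ is at most $\eta/\Gamma$. Using (2) and $\|w_j\|_2\le\Gamma\sqrt G$,
$$\frac1M\sum_i\min_l\max_j|\mu^i_j-w_j\cdot\nu_l|\le3\eta\sqrt G\le\frac3T.$$

On average over users, the best of the $G$ sets thus loses at most $6K$ over the whole horizon. Adding (1), the cost $5GK$ of the polls, and $K$ for the failure event proves the theorem. ∎

## Appendix C. Proof of Theorem IV.1

Let $\epsilon=\frac14\sqrt{\lambda/T}$ and $u=T\epsilon^2=\lambda/16$. Draw a uniformly random sequence $H=(H_1,\dots,H_G)$ of disjoint sets of size $K$, and call their members *listed*.

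Under $P_H$, each user independently draws a uniform group $l$. Among the listed options she likes exactly $H_l$. She likes each unlisted option independently with probability $1/G$. Every resulting instance belongs to $\mathcal D$.

Under the reference law $P_0$, each user likes every option independently with probability $1/G$. Divergences below are between the laws of the observed history.

**Step 1: the reference problem is hard.** Fix $i$ and $j$, and let $n\le T$ count the selections of $j$ by $i$. Let $P^+$ and $P^-$ be $P_0$ conditioned on $i$ liking and not liking $j$. Convexity and the chain rule give $\mathrm{KL}(P^-\|P^+)\le d\,\mathbb E^-n$.

Pointwise, $P^+\le2P^-+2(\sqrt{P^+}-\sqrt{P^-})^2$. The sum of $(\sqrt{P^+}-\sqrt{P^-})^2$ over histories is at most the relative entropy. Hence
$$\mathbb E^+n\le(2+2Td)\,\mathbb E^-n\le(2+G/3)\,\mathbb E^-n.$$
Weight the two cases by $1/G$ and $1-1/G$, and sum over $i$ and $j$. The expected number of liked selections is at most $(2+G/3)/(G-1)\le3$ times that of unliked selections. It is therefore at most $\frac34MKT$.

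**Step 2: the listed options are not detected.** Reveal the $MKT$ selections one at a time, ordered by step and then by user. Consider one of them, in which user $i$ selects $j$. Let $\pi$ and $\pi_H$ be the posterior probabilities, under $P_0$ and $P_H$, that she likes $j$.

For each option $k$, let $z_k$ be the log-likelihood ratio of her past rewards from $k$, for liked against unliked. Given $H$, the prior and the likelihood factorize over users. Under $P_0$ they also factorize over options, so
$$\operatorname{logit}\pi=z_j-\log(G-1).$$
If $j$ is unlisted, then $\pi_H=\pi$. If $j\in H_l$, put $Y_m=\sum_{k\in H_m\setminus\{j\}}z_k$. Then
$$\operatorname{logit}\pi_H=z_j+Y_l-\log\sum_{m\ne l}e^{Y_m}.$$
The term $z_j$ cancels in the difference, and the two logits differ by at most $|Y_l|+\max_{m\ne l}|Y_m|$.

The logistic function is $\frac14$-Lipschitz, and $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$ on $[\frac12,\frac34]$. The contribution of this selection to the chain rule for $\mathrm{KL}(P_0\|P_H)$ is thus the $P_0$-expectation of
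$$\mathrm{kl}\big(\tfrac12+\epsilon\pi,\tfrac12+\epsilon\pi_H\big)\le\mathbf 1\{j\text{ listed}\}\,\frac{2\epsilon^2}3\sum_{m=1}^GY_m^2.\tag{3}$$

Under $P_0$ the history is independent of $H$, so we may fix it and average over $H$. Option $j$ is listed with probability $GK/N$. Given $j\in H_l$, each $H_m\setminus\{j\}$ is a uniform subset of $\Omega\setminus\{j\}$ of fixed size at most $K$. Put $\rho=K/(N-1)$, so that $\rho\le1/K$ and $\rho\le2K/N$. The second moment of a sum sampled without replacement satisfies
$$\mathbb E_H[Y_m^2\mid j\in H_l]\le\rho\sum_kz_k^2+\rho^2\Big(\sum_{k\ne j}z_k\Big)^2\le3\rho\sum_kz_k^2+2\rho^2\Big(\sum_kz_k\Big)^2.\tag{4}$$

Each increment of a $z_k$ equals $\log(1\pm2\epsilon)$ and has absolute value at most $3\epsilon$. Given the instance and the past, its mean has absolute value at most $4\epsilon^2$. The user has at most $T$ samples of each option and $KT$ samples in total. Splitting each sum into a martingale and a drift gives
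$$\mathbb E_0\sum_kz_k^2\le18Ku+32Ku^2,\qquad\mathbb E_0\Big(\sum_kz_k\Big)^2\le18Ku+32K^2u^2.$$
Since $\rho\le1/K$ and $u\le G/16$, the expectation of the right side of (4) is at most
$$5\rho Ku(18+32u)\le110\,GK^2u/N.$$
Summing (3) over all selections,
$$\mathbb E_H\mathrm{KL}(P_0\|P_H)\le MKT\cdot\frac{GK}N\cdot\frac{2\epsilon^2}3\cdot G\cdot\frac{110\,GK^2u}N\le\frac{MG^3K^4\lambda^2}{3N^2}\le\frac1{128}.$$
By Pinsker's and Jensen's inequalities, $\mathbb E_H\mathrm{TV}(P_0,P_H)\le\frac1{16}$.

**Step 3: conclusion.** Let $W$ and $W_H$ be the averages of $\pi$ and $\pi_H$ over all selections. Both are $[0,1]$-valued functions of the history. The expected fraction of liked selections under $P_H$ is $\mathbb E_{P_H}W_H$, and Step 1 gives $\mathbb E_0W\le\frac34$. Moreover, $W_H-W$ is at most the fraction of selections that are listed. Hence
$$\mathbb E_H\mathbb E_{P_H}W_H\le\mathbb E_0W+\frac{GK}N+\frac1{16}\le\frac78.$$
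The average regret is at least $\epsilon KT/8=K\sqrt{\lambda T}/32$.

Finally, $M\le N^2/(64G^5K^4)$ implies both $N\ge16GK^2$ and $\lambda=\min\{G,T\}$. ∎

## Appendix D. Proof of Theorem IV.2

Fix $A$ and put $S=|A|$. If $T<t_1=20L^4$, the bound $R_A(T)\le KT$ suffices. We therefore assume $E\ge1$.

Let $\mathcal E$ be the event that, for all $i$, $j$ and all intervals of $s$ steps, the average of $X^i_j$ over the interval is within $\sqrt{L/s}$ of $\mu^i_j$. By Hoeffding's inequality, $\Pr(\mathcal E^c)\le2MNT^2\exp(-2L)$. Note that $\sqrt{L/n}=\epsilon/2$ and
$$M(h-1)\le M\sum_jq_j\le y/4.\tag{5}$$

**Lemma D.1.** A user who makes $k$ finds in a block raises the total score of her base by at least $k\epsilon$. All reports are feasible. On $\mathcal E$, the following also hold.

(a) Scores never exceed means, and a find of $j$ leaves $\ell^i_j\ge\mu^i_j-\epsilon$.

(b) Every candidate with $\mu^i_j\ge b_j+2\epsilon$ is a find.

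(c) The sum of the means of a user's selections in a block is at least $n$ times her initial base score, minus $5L/\epsilon$ per candidate.

*Proof.* In the old base, substitute each find from outside for the member it displaced, whose score was at most $\theta$. Under the new scores, the resulting set exceeds the old base score by at least $k\epsilon$.

Scores are at most $1$. A user therefore has at most $K/\epsilon$ finds in a campaign, and at most $1/\epsilon$ of any one option. She can list her finds with equal options adjacent and assign them cyclically to the $1/\epsilon$ report steps.

Parts (a) and (b) follow directly from the definition of $\mathcal E$. For (c), suppose a candidate outside the base is selected $s\ge2$ times. It survived step $s-1$, so $b_j-\mu^i_j\le2\sqrt{L/(s-1)}$. Its total shortfall against the displaced score is at most $1+2\sqrt{Ln}\le5L/\epsilon$. This bound also holds for $s=1$. ∎

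For $x\ge0$, define a vector $z^i(x)$ by $z^i_j(x)=\max\{\ell^i_j,\mu^i_j-x\}$ for $j\in A$, and $z^i_j(x)=\ell^i_j$ otherwise. Let $\mathcal V_i(x,k)$ be the set of options that are among the $k$ largest entries of $z^i(x)$ and satisfy $z^i_j(x)>\ell^i_j$. This set is empty for $k\le0$.

During a campaign of accuracy $\epsilon$, call the pair $(i,j)$ *live* if $j\in\mathcal V_i(2\epsilon,K-h+1)$. Let $V_j$ be the number of live pairs with option $j$, and let $V=\sum_jV_j$. A live pair is *hit* when user $i$ draws $j$.

**Lemma D.2.** Raising one score, or lowering $k$ by one, adds no element to $\mathcal V_i(x,k)$ and removes at most one. At the end of any generation, at most $2y$ live pairs have been lost since the campaign began. On $\mathcal E$, every hit is a find, after which the pair is no longer live.

*Proof.* Raising $\ell^i_j$ can only raise the entry $z^i_j(x)$. If $j$ was already among the $k$ largest entries, only its own membership in $\mathcal V_i(x,k)$ can change, and only by removal. If $j$ newly enters the $k$ largest, its entry equals its new score. It then does not join $\mathcal V_i(x,k)$, and it pushes out one option. The claim about $k$ is clear.

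Since $h$ is at least $1$ and never decreases during a campaign, the number of pairs lost is at most $\sum_{j\in\Omega}f_j+M(h-1)\le2y$.

A live pair has $\mu^i_j-2\epsilon>\ell^i_j$. It also has $\mu^i_j-2\epsilon\ge\theta$, because $z^i(2\epsilon)$ dominates the scores. Lemma D.1(a) and (b) now give the last claim. ∎

**Lemma D.3.** Before each block of a generation, designate disjoint sets of live pairs, called *targets*, as a function of the past. Give a target $P$ the weight $\min\{1,\sum_{(i,j)\in P}q_j\}$. With probability at least $1-\exp(-L)$, the number of targets containing a hit, summed over the blocks, is at least one third of their total weight minus $L$.

*Proof.* Condition on the past before a block. Let $\lambda_k$ be the sum of $q_j$ over the $k$-th target, and let $Y$ be the number of targets hit. For any family $I$ of targets, independence of the draws shows that all of them are missed with probability at most $\exp(-\sum_{k\in I}\lambda_k)$.

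With $\gamma=\exp(-1)$, we have $\exp(-Y)=\prod_k\big(\gamma+(1-\gamma)\mathbf 1\{k\text{ missed}\}\big)$. Expanding the product gives
$$\mathbb E\exp(-Y)\le\prod_k\big(\gamma+(1-\gamma)\exp(-\lambda_k)\big)\le\exp\Big(-\frac13\sum_k\min\{1,\lambda_k\}\Big),$$
since $(1-\gamma)^2>\frac13$. Thus the exponential of one third of the accumulated weight minus the accumulated hits is a supermartingale. Markov's inequality completes the proof. ∎

For a campaign, put
$$v=48\Big(\frac{LM}\omega+\sqrt{\frac{LMN}{S\omega}}\Big).$$
Call $j\in A$ *heavy* if $V_j\ge2v$ at the start of the campaign, and *seeded* once $x_j\ge1$. In every generation we apply Lemma D.3 to the following choices of targets:

- for each fixed $j\in A$, the individual live pairs with option $j$;
- one target for each heavy, unseeded option not yet hit in the generation, consisting of all its live pairs.

Let $\mathcal E'$ be the event that $\mathcal E$ and all these conclusions hold. Then
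$$\Pr(\mathcal E'^c)\le2MNT^2\exp(-2L)+(N+1)T\exp(-L)\le\frac1{MNT}.$$

**Lemma D.4.** On $\mathcal E'$, every campaign ends with $V\le3Sv$.

*Proof.* We first show that a seeded option has $V_j<v$ after $L-1$ further generations. Suppose $x_j\ge1$ at the start of a generation and $V_j\ge v$ at its end. The number of hits on $j$ in this generation is at least
$$\frac{\omega v}{24M}\min\{x_j,M\}-L\ge L\min\{x_j,M\}.$$
By Lemma D.2 this number is at most $M$. So $x_j<M$, and $x_j$ at least doubles. This cannot happen in $L-1$ consecutive generations, since $2^{L-2}\ge M$.

Now divide the campaign into $L$ rounds of $L$ generations each. In a given round, let $U$ be the number of live pairs on heavy, unseeded options after the first generation.

Suppose $U\ge Sv$, and let $y$ denote its value at the start of the round. The options counted in $U$ were targets in every block of the first generation, with weights $V_jy/(8MN)<1$. The number of heavy options that become seeded is therefore at least
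$$\frac{\omega Svy}{24MN}-L\ \ge\ \frac{\omega Svy}{48MN}\ \ge\ \frac{4y}v.$$
Both inequalities use $v\ge48\sqrt{LMN/(S\omega)}$, and the first also uses $y\ge f_0$. By the end of the round, each of these options has lost at least $v$ live pairs since the campaign began. At least $4y$ pairs have then been lost, so $y$ has doubled by Lemma D.2.

However, $y\le f_0+KM/\epsilon$ and $\epsilon f_0=2^{-e}\sqrt{LMN}\ge1/T$. Hence $y/f_0\le1+KMT<2^L$ throughout, and some round must have $U<Sv$. At the end of that round, every option of $A$ not counted in $U$ has $V_j<2v$. Thus $V\le3Sv$, and $V$ never increases afterwards. ∎

**Progress in an epoch.** Let $D_e$ be $\sum_i\max_{B\subseteq A,|B|=K}\mu^i(B)$ minus the total score of all bases after $e$ epochs. The sequence $D_e$ is nonincreasing and at most $KM$. It may be negative.

Let $y_\epsilon$ and $V_\epsilon$ be the final values of $y$ and $V$ in the campaign of accuracy $\epsilon$ in epoch $e$. Lemma D.1 gives, on every history,
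$$\sum_\epsilon\epsilon y_\epsilon\le D_e-D_{e+1}+2^{-e}L^{3/2}\sqrt{MN}.\tag{6}$$

Using the scores at the end of the epoch, let $\Phi_i(x)$ be the sum of the $K$ largest entries of $z^i(x)$. Then $\Phi_i(0)\ge\max_{B\subseteq A,|B|=K}\mu^i(B)$, and $\Phi_i(x)$ is the base score for $x\ge1$. For $x<x'$, evaluating at $x'$ the set that is best at $x$ gives
$$\Phi_i(x)-\Phi_i(x')\le(x'-x)\,|\mathcal V_i(x,K)|.$$
By Lemma D.2 and (5), $\sum_i|\mathcal V_i(2\epsilon,K)|\le V_\epsilon+y_\epsilon/4$. Summing over the intervals $[0,2^{1-e}]$ and $[2\epsilon,4\epsilon]$, we obtain
$$D_{e+1}\le2^{1-e}KM+\sum_\epsilon2\epsilon\,(V_\epsilon+y_\epsilon/4).\tag{7}$$

On $\mathcal E'$ we have $V_\epsilon\le\min\{KM,3Sv\}$. Using $\omega=4^e\epsilon^2$ and $\min\{a,b\}\le\sqrt{ab}$,
$$\epsilon V_\epsilon\le2^{-e}\big(12M\sqrt{LSK}+144\sqrt{LSMN}\big).$$
Put $\beta=CL^{3/2}\sqrt{SM(N+KM)}$ and $d_e=\mathbb ED_e$. Combine the last display with (6) and (7), and note that the failure event adds at most $KM\Pr(\mathcal E'^c)\le2^{-e}$. This gives
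$$d_{e+1}\le2^{-e}\beta+\tfrac12(d_e-d_{e+1}).$$
Equivalently, $d_{e+1}\le\frac23\,2^{-e}\beta+\frac13d_e$. Since $d_0\le KM\le\beta$, induction yields
$$d_e\le4\beta\,2^{-e}\qquad(0\le e\le E).\tag{8}$$

**Summing the regret.** Given the past, a block has at most $y/4$ candidates in expectation, by (5). The expected total of the charges in Lemma D.1(c) over a campaign is therefore at most
$$L^2\omega\cdot\frac{5L}\epsilon\cdot\frac{\mathbb Ey_\epsilon}4\le t_e\,\mathbb E[\epsilon y_\epsilon].$$
The reports of epoch $e$ cost at most $KML^22^{e+1}\le t_e2^{-e}KM$. The failure of $\mathcal E$ costs at most $KMT\Pr(\mathcal E^c)\le1$ over the whole horizon.

Let $t'=T-\sum_{e<E}t_e$, so that $t_{E-1}\le t'\le4t_E$. By Lemma D.1 and (6),
$$MR_A(T)\le1+\sum_{e<E}t_e\big(2d_e-d_{e+1}+2^{-e}\beta\big)+t'd_E.$$
The coefficient of each $d_e$ lies in $[0,4t_e]$, so the upper bounds (8) can be substituted. As $5L^44^E\le T$,
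$$MR_A(T)\le C\beta L^42^E\le C\beta L^2\sqrt T.$$
Dividing by $M$ proves the theorem. ∎
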